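\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=a4paper,left=25mm,right=25mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ar}{\mathcal{A}}

\title{Limits to the Robustness of Markov-Based Hypothesis Tests\\ in Non-Markovian Illness-Death and Multi-State Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt and Danzer (2025) proposed adaptive tests for survival trials in which interim data on progression-free survival (PFS) may inform the design. Their tests are calibrated in a Markovian multi-state model. If the Markov property fails, the Aalen-Johansen estimator of a state occupation probability stays consistent under random censoring, but its Markov-based variance estimator in general does not. We determine by how much the variance can be understated.

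For bounded transition rates and random censoring, the ratio of the true asymptotic variance to the limit of the Markov-based estimate is bounded in terms of the transition diagram alone. Over all diagrams with $d$ non-absorbing states, its supremum is of exact order $2^d$. Over acyclic diagrams it is of exact order $\sqrt d$. For overall survival (OS) in the illness-death model it equals $2.7449\ldots$ These worst cases are approached under heavy censoring.

We deduce the exact worst-case asymptotic type one error rate of the randomized two-stage OS test, taken in Aalen-Johansen form. This result assumes finitely many continuations, no censoring before the interim horizon and an adaptation rule whose thresholds avoid the true PFS values. At a nominal one-sided level of $2.5\%$ without futility stopping, the rate is below $11.9\%$ and can exceed $11.8\%$. The single-arm test on PFS and OS has no such protection. Even without censoring, a PFS-driven choice of the horizon can make its second-stage $p$-value arbitrarily small with probability arbitrarily close to one.
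\end{abstract}

\noindent{\bf KEY WORDS:} Aalen-Johansen estimator; Adaptive design; Illness-death model; Markov assumption; Type one error rate

\section{Introduction}\label{sec:intro}

A confirmatory adaptive design allows the sample size or the follow-up of a clinical trial to be revised at an interim analysis. With overall survival (OS) as the endpoint, the revision cannot in general be based on progression-free survival (PFS), because the progressions seen so far predict later deaths of the same patients \citep{BP04}. The classical model-free remedies either separate the stages by patient \citep{JSJ11,IS12} or raise the critical value to cover the least favourable interim decision \citep{Mea16}.

Another remedy is to model the link between progression and death. \citet{Dea23} use a Markovian multi-state model to test hypotheses on the joint distribution of PFS and OS. \citet{SD25} treat the marginal distributions, in single-arm and in randomized trials, and outline an extension to general Markovian multi-state models. They name the relaxation of the Markov assumption as a direction for further work. The assumption is restrictive: in the illness-death model it requires that mortality after progression does not depend on when progression occurred.

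There is reason to hope that these tests need little of it. Their null hypotheses concern state occupation probabilities. Under random censoring, the estimator of \citet{AJ78} is consistent for these probabilities without the Markov property \citep{DS01,O19,Nea23}. \citet{G02} proved asymptotic normality and gave a robust variance estimator, and \citet{Mao26} describes the Aalen-Johansen estimator as an augmented inverse probability weighted estimator. The statistics of \citet{SD25} are therefore correctly centred, and the Markov assumption enters through their estimated covariances. It is known that Markov-based variance estimators can be inconsistent. To our knowledge, the literature contains no bound on their relative error, nor does it say whether a bound exists.

We answer this question and determine what it implies for the adaptive tests. Throughout, transition rates are bounded and censoring is independent of the disease process. The \emph{inflation factor} of a class of models is the supremum of the ratio between the true asymptotic variance and the limit of its Markov-based estimate. Our results are as follows.
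\begin{itemize}
\item[(i)] For models with $d$ non-absorbing states, the inflation factor is finite and of exact order $2^d$. The upper bound does not depend on the size of the rates, on the number of transitions or on the amount of censoring.
\item[(ii)] For acyclic transition diagrams, it is of exact order $\sqrt d$.
\item[(iii)] In the illness-death model, it equals $2.7449\ldots$ for OS and also for the gap between OS and PFS. Under the design conditions of Section \ref{sec:rct_test}, this yields the exact worst-case level of the randomized two-stage test on OS.
\item[(iv)] For the single-arm martingale test on PFS and OS, the second-stage error rate can be arbitrarily close to one, even with uncensored data.
\end{itemize}
The lower bounds in (i)--(iii) come from explicit laws combined with heavy censoring. The upper bound in (i) rests on an inequality for sequences that are martingales only with respect to their current value (Lemma \ref{lem:onestep}), which may be of independent interest.

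Section \ref{sec:notation} fixes the notation. Single-arm trials are treated in Section \ref{sec:single}, randomized trials in Section \ref{sec:rct} and general multi-state models in Section \ref{sec:general}. Section \ref{sec:discussion} discusses the scope of the results. The proofs are collected in the Appendix.

\section{General Aspects and Notation}\label{sec:notation}

The course of disease of a patient is a c\`adl\`ag process $(X(u))_{0\le u\le t}$ on a finite state space, with $X(0)=0$. Its jumps follow the arrows of a transition diagram. A state without outgoing arrows is \emph{absorbing}. Let $p_g(u)\coloneqq\PP(X(u)=g)$. We call the law of $X$ \emph{admissible} if, for all $g\ne h$ and $s\le t$, the expected number of $g\to h$ transitions in $[0,s]$ is
\[
\int_0^s p_g(u)\alpha_{gh}(u)\,du
\]
for a bounded function $\alpha_{gh}$, which we set to zero where $p_g$ vanishes. These rates condition on the current state only. The dependence of $X$ on its past is unrestricted.

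Let $A$ be the matrix of cumulative rates, with rows summing to zero, and let $P(u,v)\coloneqq\prod_{(u,v]}(\mathrm{Id}+dA)$. The \emph{Markov twin} $\tilde X$ is the Markov process started in $0$ with transition matrices $P(u,v)$. It is the analogue for jump processes of the mimicking diffusion of \citet{Gy86}. The row vector $p$ solves $dp=p\,dA$, so $X$ and $\tilde X$ have the same occupation probabilities and the same expected transition counts.

Fix a set $B$ of states, and let $O\coloneqq I(X(t)\in B)$ and $\theta\coloneqq\EE[O]$. We assume $0<\theta<1$. The prediction of $O$ that the twin makes at time $u$ is
\[
U(u)\coloneqq m_{X(u)}(u),\qquad m_g(u)\coloneqq\sum_{h\in B}P_{gh}(u,t).
\]
Its actual mean squared error, and the one it would have under the Markov property, are
\begin{equation}\label{eq:DR}
D(u)\coloneqq\EE\big[(O-U(u))^2\big],\qquad R(u)\coloneqq\EE\big[U(u)(1-U(u))\big].
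\end{equation}

We observe $n$ independent copies of $X$, each up to a censoring time $C$ that is independent of $X$. The censoring law is \emph{admissible} if $G(u)\coloneqq\PP(C>u)$ is continuous on $[0,t]$ with $G(0)=1$ and $G(t)>0$. Let $N_{gh}$ count the observed transitions and let $Y_g(u)$ be the number of patients observed in $g$ just before $u$. Inserting the Nelson-Aalen estimators $\hat A_{gh}\coloneqq\int dN_{gh}/Y_g$ gives $\hat P$, $\hat p$, $\hat m$ and the Aalen-Johansen estimator $\hat\theta=\hat\theta(t)$. Markov-based inference uses the optional variation estimator $\hat\sigma(0,t)^2$, where
\begin{equation}\label{eq:sigmahat}
\hat\sigma(s,t)^2\coloneqq n\sum_{g\ne h}\int_s^t\hat p_g(u-)^2\,[\hat m_h(u)-\hat m_g(u)]^2\,\frac{dN_{gh}(u)}{Y_g(u)^2},
\end{equation}
see \citet[Section IV.4]{ABGK}. For admissible laws, Lemma \ref{lem:aj} shows that $\sqrt n(\hat\theta-\theta)\to\mathcal N(0,\sigma^2)$ in distribution and $\hat\sigma(0,t)^2\to\sigma_M^2$ in probability, where
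\begin{equation}\label{eq:variances}
\sigma^2=\theta(1-\theta)+\int_0^tD\,d(1/G),\qquad
\sigma_M^2=\theta(1-\theta)+\int_0^tR\,d(1/G).
\end{equation}

The \emph{inflation factor} $K$ of a class of diagrams and sets $B$ is the supremum of $\sigma^2/\sigma_M^2$ over the class and over all admissible laws of $X$ and $C$. Markovian laws show that $K\ge1$. Consider the single-stage Wald test that compares $\theta$ between two arms using \eqref{eq:sigmahat}, at one-sided level $\alpha<1/2$. Its asymptotic type one error rate has supremum
\begin{equation}\label{eq:psi}
\psi_K(\alpha)\coloneqq\Phi\big(\Phi^{-1}(\alpha)/\sqrt K\big).
\end{equation}
Equivalently, $\sqrt K$ is the smallest multiplier of the standard error that restores the level throughout the class.

By \eqref{eq:variances}, finding $K$ amounts to comparing $D$ with $R$. If $D\le KR$ on $[0,t]$ for a constant $K\ge1$, then $R\le\theta(1-\theta)$ gives
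\begin{equation}\label{eq:censbound}
\sigma^2/\sigma_M^2\le1+(K-1)(1-G(t))\le K.
\end{equation}
Conversely, suppose that no transitions occur in an interval around $u$. Let $G$ fall from $1$ to $\gamma$ within this interval and be constant elsewhere. Then
\begin{equation}\label{eq:converse}
\sigma^2/\sigma_M^2\to D(u)/R(u)\qquad\text{as }\gamma\to0.
\end{equation}

The illness-death model has states $0$ (entry), $1$ (progression) and $2$ (death), with arrows $0\to1$, $0\to2$ and $1\to2$. Here $S_{PFS}=p_0$ and $S_{OS}=p_0+p_1$. In two-stage trials, a superscript $\kappa\in\{1,2\}$ indicates the stage of recruitment, $s_1$ is the interim horizon on the scale of time since entry, and $w_1,w_2>0$ are fixed weights with $w_1^2+w_2^2=1$.

\section{Simultaneous Adaptive Testing of PFS and OS in Single-Arm Trials}\label{sec:single}

\subsection{The Null Hypothesis and the Test Statistic}

\citet[Section 3]{SD25} test the hypothesis $H_0$ that $S_{PFS}$ and $S_{OS}$ equal given reference curves $S_{PFS,0}$ and $S_{OS,0}$. The OS component of their test uses
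\[
\Psi(s)\coloneqq\sqrt n\left(\int_0^sS_{PFS,0}\,d\hat A_{02}+\int_0^s(S_{OS,0}-S_{PFS,0})\,d\hat A_{12}+S_{OS,0}(s)-1\right)
\]
with the variance estimator
\[
[\Psi](s)\coloneqq n\int_0^sS_{PFS,0}^2\,\frac{dN_{02}}{Y_0^2}+n\int_0^s(S_{OS,0}-S_{PFS,0})^2\,\frac{dN_{12}}{Y_1^2}.
\]
A final horizon $S_2$ is chosen from the stage-one data up to $s_1$. The second-stage $p$-value for OS is $P_{OS,2}\coloneqq\Phi(Z_{OS,2})$, where
\begin{equation}\label{eq:Zsingle}
Z_{OS,2}\coloneqq w_1\frac{\Psi^{(1)}(S_2)-\Psi^{(1)}(s_1)}{\sqrt{[\Psi^{(1)}](S_2)-[\Psi^{(1)}](s_1)}}+w_2\frac{\Psi^{(2)}(S_2)}{\sqrt{[\Psi^{(2)}](S_2)}}.
\end{equation}
Under $H_0$ and the Markov assumption, they show that this statistic is asymptotically standard normal and independent of the interim data.

\subsection{The Type One Error Rate without the Markov Assumption}

\begin{theorem}\label{thm:single}
For every $\delta>0$ there are an admissible illness-death law, an interim horizon $s_1$, and a rule that selects $S_2$ from a finite set using only the stage-one progression times up to $s_1$, with the following property. If the reference curves are the true curves, each stage has $n$ patients, and no patient is censored before $S_2$, then
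\[
\liminf_{n\to\infty}\PP(P_{OS,2}\le\delta)\ge1-\delta.
\]
\end{theorem}

The proof is given in Appendix \ref{app:single}. If the conditional error function of the design is bounded away from zero, the probability of reaching the second stage without rejecting the true hypothesis can thus be made arbitrarily small. The reason is that a patient who remains in state $1$ accumulates the whole cumulative rate $A_{12}$, which is driven by the deaths of other patients and can be very large. The Aalen-Johansen estimator uses the rates only through predictions in $[0,1]$, and it behaves differently.

\section{Adaptive Testing of OS in Randomized Clinical Trials}\label{sec:rct}

\subsection{The Null Hypothesis and the Test Statistic}

We now compare arms $x\in\{E,C\}$ under $H_0:S_{OS}^{(E)}=S_{OS}^{(C)}$, and write $S_{OS}$ for the common curve. The PFS curves may differ. \citet[Section 5]{SD25} estimate OS by inserting Nelson-Aalen estimators into the solution of the forward equation. We use the product-integral form of this construction, as in their Section 7. With $B=\{0,1\}$, let
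\[
\Delta\Psi^{(\kappa)}(s)\coloneqq\hat\theta^{(C\kappa)}(s)-\hat\theta^{(E\kappa)}(s),\qquad
\hat v^{(\kappa)}(s,t)^2\coloneqq\sum_{x=E,C}\hat\sigma^{(x\kappa)}(s,t)^2/n^{(x\kappa)}.
\]
The choice $B=\{1\}$ corresponds to their hypothesis on the gap $S_{OS}-S_{PFS}$.

\subsection{The Inflation Factor}

Let $\ell_*=1.14619\ldots$ be the positive solution of $e^\ell=2+\ell$, and set
\[
K_*\coloneqq1+2/\ell_*=2.7449\ldots
\]

\begin{theorem}\label{thm:idm}
Let $B=\{0,1\}$ or $B=\{1\}$. Every admissible illness-death law satisfies $D\le K_*R$ on $[0,t]$. For each of the two sets, the inflation factor equals $K_*$.
\end{theorem}

The proof is given in Appendix \ref{app:idm}. A single-stage test at nominal level $2.5\%$ therefore has worst-case level $\psi_{K_*}(0.025)\approx11.84\%$, and multiplying the standard error by $1.657$ restores the nominal level. If $G(t)\ge0.7$ in both arms, \eqref{eq:censbound} bounds the level of the uncorrected test by $5.7\%$.

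\subsection{The Worst-Case Level of the Two-Stage Adaptive Test}\label{sec:rct_test}

The adaptive test on OS has rejection region $\{Z_1\ge c_1\}\cup\{c_0\le Z_1<c_1,\ Z_2\ge\hat c_2\}$, where
\[
Z_1\coloneqq\frac{\Delta\Psi^{(1)}(s_1)}{\hat v^{(1)}(0,s_1)},\qquad
Z_2\coloneqq w_1\frac{\Delta\Psi^{(1)}(S_2)-\Delta\Psi^{(1)}(s_1)}{\hat v^{(1)}(s_1,S_2)}+w_2\frac{\Delta\Psi^{(2)}(S_2)}{\hat v^{(2)}(0,S_2)}.
\]
Here $c_1=\Phi^{-1}(1-\alpha_1)$ with $0<\alpha_1<\alpha$, and $-\infty\le c_0<c_1$. We consider designs with the following properties.
\begin{enumerate}[label=(R.\arabic*)]
\item\label{R1} There are finitely many continuations $j$. Each fixes a horizon $S_2=t_j$ with $S_{OS}(t_j)<S_{OS}(s_1)<1$, the stage-two sample sizes, and a censoring law for each arm and stage that is admissible on $[0,t_j]$. All sample sizes grow in fixed positive proportions. Stage-one patients are not censored before $s_1$.
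\item\label{R2} The continuation is a fixed function of $Z_1$ and of the Nelson-Aalen estimates of the cumulative PFS hazards at $s_1$. For almost every $z$, this function is continuous at the point formed by $z$ and the true cumulative hazards.
\item\label{R3} The critical value $\hat c_2$ converges in probability to the constant $c_2$ that gives asymptotic level exactly $\alpha$ when the laws in both arms are replaced by their Markov twins.
\end{enumerate}
Condition \ref{R2} is the counterpart of the continuity that \citet{SD25} require of the adaptation rule. It covers threshold rules unless a true PFS value lies on a threshold. Condition \ref{R3} says that the test is calibrated in the fitted Markov model. A plug-in critical value with this property is given in Appendix \ref{app:rct}.

\begin{theorem}\label{thm:rct}
Let $\pi\coloneqq\Phi(c_1)-\Phi(c_0)$ and suppose that $\bar a\coloneqq(\alpha-\alpha_1)/\pi\le0.025$. Over all pairs of admissible illness-death laws satisfying $H_0$ and all designs satisfying \ref{R1}--\ref{R3}, the supremum of the limiting rejection probability is
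\[
\alpha_1+\pi\,\psi_{K_*}(\bar a).
\]
If no patient is censored before the selected horizon, the limiting rejection probability is $\alpha$.
\end{theorem}

The condition on $\bar a$ holds whenever $\alpha\le0.025$ and $c_0=-\infty$. For $\alpha=0.025$ and $c_0=-\infty$, the supremum is about $11.5\%$ if $\alpha_1=0.0026$. It never exceeds $\psi_{K_*}(0.025)$ and tends to this value as $\alpha_1\to0$. The proof is given in Appendix \ref{app:rct}.

\section{Hypothesis Testing in General Non-Markovian Multi-State Models}\label{sec:general}

Further endpoints, such as response, toxicity or later lines of therapy, lead to larger diagrams. \citet[Section 7]{SD25} start from a single-stage test based on the Aalen-Johansen estimator and modify it by the conditional error principle. Since the design may be left unchanged, \eqref{eq:psi} is a lower bound for the worst-case level of this procedure when it is applied to occupation probabilities.

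Let $K_d$ be the inflation factor of the class of all diagrams with at most $d$ non-absorbing states and all sets $B$. Let $K_d^{\rm ac}$ be the factor of the subclass of acyclic diagrams.

\begin{theorem}\label{thm:general}
There is an absolute constant $c_*$ such that, for all $d\ge2$,
\begin{equation}\label{eq:exp}
2^{d-2}\le K_d\le c_*\,2^d
\end{equation}
and
\begin{equation}\label{eq:sqrt}
\tfrac1{10}\sqrt d\le K_d^{\rm ac}\le6\sqrt d+9.
\end{equation}
The upper bounds hold pointwise: every admissible law satisfies $D\le c_*2^dR$, and $D\le(6\sqrt k+9)R$ if the diagram is acyclic and its longest path has $k$ arrows.
\end{theorem}

The proof occupies Appendices \ref{app:acyclic}--\ref{app:upper}. The multiplier that protects a Markov-based standard error thus grows like $d^{1/4}$ for acyclic diagrams and like $2^{d/2}$ in general.

Both lower bounds use the same mechanism. Two streams of patients pass through a state in opposite directions, and each patient keeps his direction. The twin forgets where a patient came from and sends half of each stream back. It therefore underrates the probability that a prediction near $0$ ends at $1$, or conversely. If states may be revisited, the same auxiliary states can serve alternately on both sides of a new intermediate state, and each additional state doubles the error. The upper bound in \eqref{eq:exp} shows that no other construction gains more than a constant factor.

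\section{Discussion}\label{sec:discussion}

The tests of \citet{SD25} depend on the Markov assumption to different degrees. Within the designs of Section \ref{sec:rct_test}, the randomized test on OS needs it only to account for censoring, and the possible excess over the nominal level is bounded and known exactly. The single-arm martingale test can fail completely once the assumption is dropped. For general diagrams a bound on the variance ratio always exists, but it deteriorates exponentially with the number of states.

The extremal laws are not meant to describe typical trials. In particular, large inflation factors require heavy censoring. Both $O$ and $U(u)$ have mean $\theta$ and variance at most $\theta(1-\theta)$, so $D\le4\theta(1-\theta)$ and $\sigma^2/\sigma_M^2\le4/G(t)-3$ for every diagram. Where few patients have been followed to the horizon, our results support the use of a robust variance estimator such as that of \citet{G02}. Where only a Markov-based standard error for OS or for the gap has been reported in an illness-death model, Theorem \ref{thm:idm} and \eqref{eq:censbound} give a correction that needs no patient-level data.

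Several questions remain open. Theorem \ref{thm:general} identifies the orders of growth but not the constants, and the value of $c_*$ from our proof is far too large for practical use. We do not claim that \eqref{eq:censbound} is sharp for fixed $G(t)$. We have also not determined the worst-case levels of the single-arm test on OS alone and of the two-stage test on the gap. For the latter, the covariance between the stages is not determined by the marginal curves even without censoring.

\appendix
\section*{Appendices}

\section{Technical Details about a Multi-State Process and Its Markov Twin}

The backward equation reads $m_g'=-\sum_{h\ne g}\alpha_{gh}(m_h-m_g)$ almost everywhere. The process $\tilde U(u)\coloneqq m_{\tilde X(u)}(u)$ is a martingale with the same one-dimensional laws as $U$. In particular $\EE[U(u)]=\theta$ and $R=\theta-\sum_gp_gm_g^2$. Differentiating and using $R(t)=0$ gives
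\begin{equation}\label{eq:Rint}
R(u)=\sum_{g\ne h}\int_u^tp_g\alpha_{gh}(m_h-m_g)^2\,dv.
\end{equation}

In the constructions we describe a law by the masses of groups of patients. Dividing all masses by their total changes neither the rates nor $D/R$. A group that moves ``during'' an interval does so at times uniformly distributed on that interval.

\subsection{The Illness-Death Model: Proof of Theorem \ref{thm:idm}}\label{app:idm}

Replacing $B$ by its complement changes neither $D$ nor $R$. We may therefore take $B=\{2\}$ or $B=\{0,2\}$. Fix $u$, write $p_0,m_0,m_1$ for the values at $u$, and set
\begin{gather*}
a\coloneqq p_1(u),\qquad r\coloneqq\PP(X(u)=X(t)=1),\qquad \lambda(v)\coloneqq A_{12}(v)-A_{12}(u),\\
L\coloneqq\lambda(t),\qquad \beta(v)\coloneqq p_0P_{01}(u,v),\qquad\Delta\coloneqq r-ae^{-L}.
\end{gather*}
Then $m_1=1-e^{-L}$ and $p_1(v)=ae^{-\lambda(v)}+\beta(v)$. Since $2\in B$ and $1\notin B$,
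\begin{equation}\label{eq:m0}
p_0m_0\ge\int_u^t\beta\,d\lambda,\qquad p_0(1-m_0)\ge\beta(t).
\end{equation}
The numbers $\EE[(U(u)-O)I(X(u)=g)]$ sum to zero over $g$. They equal $0$ for $g=2$ and $\Delta$ for $g=1$, hence $-\Delta$ for $g=0$. From \eqref{eq:DR} and $\EE[O]=\EE[U(u)]$ we obtain
\begin{equation}\label{eq:diff}
D-R=2\,\EE[U(u)(U(u)-O)]=2\Delta(m_1-m_0),\qquad R=ae^{-L}m_1+p_0m_0(1-m_0).
\end{equation}
Thus $D\le R$ unless one of the following two cases holds.

\medskip\noindent\textsc{First case: $\Delta>0$ and $m_1>m_0$.}
Write $ae^{-L}=re^{-\ell}$. Then $0<\ell\le L$, because $ae^{-L}<r\le a$. State $1$ cannot be re-entered, so $p_1\ge r$ on $[u,t]$. By \eqref{eq:m0},
\[
p_0m_0\ge\int_{L-\ell}^L(r-ae^{-y})\,dy=r(\ell-1+e^{-\ell}).
\]
Both $m_1$ and $1-m_0$ are at least $m_1-m_0$, so $R\ge(m_1-m_0)\,r(\ell-1+2e^{-\ell})>0$. With $\Delta=r(1-e^{-\ell})$, this gives
\begin{equation}\label{eq:ell}
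\frac DR\le\frac{\ell+1}{\ell-1+2e^{-\ell}}=\left(1-2\,\frac{1-e^{-\ell}}{1+\ell}\right)^{-1}.
\end{equation}
The function $(1-e^{-\ell})/(1+\ell)$ is maximal at $\ell_*$, with value $1/(2+\ell_*)$. Hence the right-hand side of \eqref{eq:ell} has maximum $K_*$.

\medskip\noindent\textsc{Second case: $\Delta<0$ and $m_1<m_0$.}
The probability $a-r$ is at most the expected number of $1\to2$ transitions in $(u,t]$, which is $\int p_1\,d\lambda=a(1-e^{-L})+\int\beta\,d\lambda$. Moreover $\beta(v)\le\beta(t)e^{L-\lambda(v)}$. Therefore
\[
|\Delta|\le\int_u^t\beta\,d\lambda\le\beta(t)\frac{m_1}{1-m_1},
\]
and in particular $m_1>0$. Also $|\Delta|\le ae^{-L}$. Now \eqref{eq:m0} and \eqref{eq:diff} give
\[
R\ge|\Delta|\,m_0\Big(m_1+\frac{1-m_1}{m_1}\Big),\qquad D-R\le2|\Delta|\,m_0(1-m_1).
\]
With $y=m_1(1-m_1)\le1/4$, it follows that $(D-R)/R\le2y/(1-y)\le2/3<K_*-1$.

\medskip\noindent\textsc{Sharpness.}
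Let $t=5$ and let $\epsilon>0$ be small. A population of mass one is divided as follows.
\begin{itemize}
\item Mass $\epsilon$ progresses during $(0,1)$. Of this, mass $\epsilon-\epsilon^2$ dies during $(2,3)$ and mass $\epsilon^2$ survives.
\item Mass $\ell_*\epsilon^2$ progresses during $(3,4-\epsilon)$ and dies $\epsilon$ time units after progression.
\item Mass $\epsilon^3$ dies without progression during $(0,1)$, and mass $\epsilon^3$ stays in state $0$.
\item All other patients progress during $(4,5)$ and survive.
\end{itemize}
The law is admissible, since $p_0\ge\epsilon^3$ throughout and $p_1\ge\epsilon^2$ after time $1$. Take $u\in(1,2)$ and let $\epsilon\to0$. On $(3,4)$ we have $p_1=\epsilon^2(1+O(\epsilon))$, so $L=\log(1/\epsilon)+\ell_*+o(1)$. Hence $m_1\to1$, $ae^{-L}\sim\epsilon^2e^{-\ell_*}$ and $\Delta\sim\epsilon^2(1-e^{-\ell_*})$. For both sets $B$,
\[
p_0m_0=\PP(X(u)=0,O=1)-\Delta\sim\epsilon^2(\ell_*-1+e^{-\ell_*}),
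\]
so $m_0\to0$. By \eqref{eq:diff}, $R\sim\epsilon^2(\ell_*-1+2e^{-\ell_*})$ and $D\sim\epsilon^2(\ell_*+1)$. Thus $D(u)/R(u)\to K_*$, and \eqref{eq:censbound} and \eqref{eq:converse} complete the proof. \qed

\subsection{Acyclic Diagrams: Proof of \eqref{eq:sqrt}}\label{app:acyclic}

\textsc{Upper bound.}
Let $f(y)\coloneqq3y^2-2y^3$. On $[0,1]$ we have $y^2\le f(y)$ and $(1-y)^2\le1-f(y)$. Since $f(U(t))=O$,
\[
D(u)\le\EE\,|f(U(t))-f(U(u))|.
\]
We bound this by the expected total variation of $f(U)$ on $[u,t]$. By the backward equation, the latter is at most
\[
\sum_{g\ne h}\int_u^tp_g\alpha_{gh}\big\{f'(m_g)|m_h-m_g|+|f(m_h)-f(m_g)|\big\}\,dv.
\]
As $f'(y)=6y(1-y)$ and $|f''|\le6$, the expression in braces is at most $12m_h(1-m_h)|m_h-m_g|+9(m_h-m_g)^2$. The Cauchy-Schwarz inequality and \eqref{eq:Rint} yield
\[
D(u)\le12\sqrt{R(u)H}+9R(u),\qquad H\coloneqq\sum_{g\ne h}\int_u^tp_g\alpha_{gh}\,m_h^2(1-m_h)^2\,dv.
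\]
The twin follows the same diagram and so jumps at most $k$ times. Let $\tau_i$ be its $i$th jump time after $u$, or $t$ if there is none. Then
\[
H\le\tfrac14\sum_{i=1}^k\EE[\tilde U(\tau_i)(1-\tilde U(\tau_i))]\le\tfrac k4R(u),
\]
by optional stopping for the bounded supermartingale $\tilde U(1-\tilde U)$. This proves $D\le(6\sqrt k+9)R$, and $k\le d$.

\medskip\noindent\textsc{Lower bound.}
Fix an integer $q\ge3$ and let $T\coloneqq q^2$. We use two absorbing states $\ominus$ and $\oplus$, with $B=\{\oplus\}$, a left and a right waiting state, and nodes $(j,r)$ for $1\le j\le q-1$ and $0\le r\le T$. States will be assigned to the nodes below. During a first time interval, mass $T$ moves from the initial state to each waiting state and mass $2$ moves to each node $(j,0)$. An interval without transitions follows, in which we place $u$. After that, time is divided into steps $1,2,\ldots$

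Each node is visited by two groups of mass one, a right-moving and a left-moving group. Node $(j,r)$ is emptied during step $j+2r$. If $r<T$, its right-moving group goes to $(j+1,r+1)$ and its left-moving group to $(j-1,r+1)$, where first coordinates $0$ and $q$ stand for $\ominus$ and $\oplus$. If $r=T$, a fraction $j/q$ of its mass goes to $\oplus$ and the rest to $\ominus$. For $r\ge1$, node $(1,r)$ receives its right-moving group from the left waiting state, one step before it is emptied. Likewise, node $(q-1,r)$ receives its left-moving group from the right waiting state.

A node $(j,r)$ with $r\ge1$ is in use only during steps $j+2r-3,\ldots,j+2r$. We may thus represent it by a state labelled $(r,j\bmod4)$. The nodes $(j,0)$ receive states of their own. Every arrow between these states increases $r$, so the diagram is acyclic. It has at most $4q^2+q+2\le5q^2$ non-absorbing states.

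To make the rates bounded, add to every state a mass $\epsilon$ of patients who stay there from the end of the first interval on. During a step no state both sends and receives patients. The transition matrix of the twin over a step therefore consists of the proportions actually moved. Backward induction shows that, as $\epsilon\to0$, the prediction at node $(j,r)$ tends to $j/q$. The predictions at the waiting states tend to $1/q$ and $1-1/q$. In units of mass,
\[
R(u)\to2T\,\frac{q-1}{q^2}+2\sum_{j=1}^{q-1}\frac{j(q-j)}{q^2}=2(q-1)+\frac{q^2-1}{3q}\le\frac52(q-1).
\]
From each waiting state, the groups with $r\le T-q+1$ travel all the way to the opposite absorbing state. Hence
\[
\lim_{\epsilon\to0}D(u)\ge2(T-q+1)(1-1/q)^2\ge2(q-1)(q-2).
\]
By \eqref{eq:converse}, $K_d^{\rm ac}\ge\frac45(q-2)$ whenever $d\ge5q^2$. For $d>100$, the choice $q=\lfloor\sqrt{d/5}\rfloor$ gives $K_d^{\rm ac}\ge\sqrt d/10$. For $d\le100$ this follows from $K_d^{\rm ac}\ge1$. \qed

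\subsection{General Diagrams: The Lower Bound in \eqref{eq:exp}}\label{app:lower}

The construction reuses the same states on both sides of a midpoint, in the manner of the recursive checkpointing of \citet{Be89}.

An \emph{exchange} of size $z$ between states $g$ and $h$ is a unit time interval during which a group of mass $z$ moves from $g$ to $h$ and another group of mass $z$ moves from $h$ to $g$. The masses $\mu_g,\mu_h$ of the two states remain constant, and the rates are $\alpha_{gh}=z/\mu_g$ and $\alpha_{hg}=z/\mu_h$. The twin therefore does not depend on which groups are chosen.

A \emph{relay} consists of two terminal states, some inner states with positive masses, and a finite list of exchanges with the following property. For any terminal masses of at least one, and any group of mass one in each terminal, the moving groups can be chosen so that these two groups trade places and all other patients end where they started.

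A \emph{crossing} is a passage from one terminal to the other that visits only inner states in between. For each direction, integrate the number of crossings made by the twin with respect to mass, and let $\chi$ be the larger of the two values. It does not depend on the terminal masses: the flow out of a terminal is fixed by the list, and the subsequent motion is governed by the rates of the inner states. Let $\iota$ be the total mass of the inner states. Dividing all sizes and inner masses by $N$ leaves the inner rates unchanged. The scaled relay trades groups of mass $1/N$, and $\chi$ and $\iota$ are divided by $N$.

\begin{lemma}\label{lem:relay}
For every integer $q\ge0$ and every $\epsilon>0$ there is a relay with $q$ inner states, $\chi\le2^{-q}+\epsilon$ and $\iota\le\epsilon$.
\end{lemma}

\begin{proof}
For $q=0$ use a single exchange of size one. For $q\ge1$ let $\eta\coloneqq\epsilon/3$, and take a relay with $q-1$ inner states, $\chi'\le2^{1-q}+\eta$ and $\iota'\le\eta$. Call its inner states \emph{old}, and let $F$ be the sum of the sizes of its exchanges. Introduce terminals $a,b$ and a new inner state $w$ of mass $\eta$. For an integer $N\ge1/\eta$, run $2N+1$ copies of the old relay in succession, each scaled by $1/N$ and each using the same old inner states. The ordered pairs of terminals are
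\[
(w,a),\ (w,b),\ (w,a),\ \ldots,\ (w,b),\ (w,a).
\]

This is a relay. Split the given groups in $a$ and $b$ into parts $a_1,\ldots,a_N$ and $b_1,\ldots,b_N$ of mass $1/N$, and let $b_0$ be a group of mass $1/N$ in $w$. For $i=1,\ldots,N$, copy $2i-1$ trades $a_i$ with $b_{i-1}$, and copy $2i$ trades $a_i$ with $b_i$. The last copy trades $b_N$ with $b_0$. The inner mass is $\eta+\iota'/N\le\epsilon$.

Now consider crossings of the twin from $a$ to $b$. At each of the $2N$ boundaries between copies, the old inner states hold mass $\iota'/N$, and a path has at most one crossing in progress. Crossings that are in an old inner state at some boundary thus contribute at most $2\iota'$. Any other crossing leaves $a$ during some $(w,a)$-copy and is in $w$ at the end of that copy. A path that visits $a$ during a given copy and ends it in $w$ makes a crossing of that copy. Such paths have mass at most $\chi'/N$.

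For a twin path that starts a copy in $w$, let $\rho_1$ be the probability that it visits the other terminal during the copy. Let $\rho_0$ be the probability that it does not and ends the copy in $w$. Both numbers are the same for all copies, because $w$ is always the first terminal. They satisfy
\[
\rho_0+\rho_1\le1,\qquad\rho_0\ge\exp\{-F/(N\eta)\},
\]
where the second bound comes from paths that never leave $w$. By the Markov property, the probability of going on to $b$ without visiting $a$, and of being in $w$ at every boundary on the way, is at most
\[
\rho_1(1+\rho_0^2+\rho_0^4+\cdots)\le\frac1{1+\rho_0}.
\]
The same argument applies to crossings from $b$ to $a$. Hence
\[
\chi\le\frac{N+1}N\cdot\frac{\chi'}{1+\rho_0}+2\iota'.
\]
As $N\to\infty$, the right-hand side tends to $\chi'/2+2\iota'\le2^{-q}+\frac52\eta<2^{-q}+\epsilon$.
\end{proof}

Take $q=d-2$, give both terminals mass $\mu$, and let $B=\{b\}$. All patients start in $a=0$ and are distributed to their starting states during a first interval. An interval without transitions follows, in which we place $u$, and then the relay is run. This law is admissible. For the twin, $\mu\,m_a(u)\le\chi$ and $\mu(1-m_b(u))\le\chi+\iota$. In units of mass, it follows that $R(u)\le2\chi+2\iota$. The two groups that trade places give
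\[
D(u)\ge(1-m_a(u))^2+m_b(u)^2,
\]
and the right-hand side tends to $2$ as $\mu\to\infty$. Letting $\mu\to\infty$ and then $\epsilon\to0$, we obtain $K_d\ge2^{d-2}$ from \eqref{eq:converse}. \qed

\subsection{General Diagrams: The Upper Bound in \eqref{eq:exp}}\label{app:upper}

We first prove an inequality in discrete time. It tracks a sequence through its potential functions, a device familiar from Skorokhod embedding \citep{CW76}.

\begin{lemma}\label{lem:onestep}
There is an absolute constant $c_*$ with the following property. Let $U_0,\ldots,U_N$ be $[0,1]$-valued random variables with $\EE[U_{k+1}\mid U_k]=U_k$ for all $k<N$ and $U_N\in\{0,1\}$. If each $U_k$ takes at most $d$ values in $(0,1)$, then
\[
\EE[(U_N-U_0)^2]\le c_*2^d\,\EE[U_0(1-U_0)].
\]
\end{lemma}

\begin{proof}
Until the last step, let $(U_k)$ be any sequence of real random variables with finitely many values and $\EE[U_{k+1}\mid U_k]=U_k$. By Jensen's inequality, $\Pi_k(x)\coloneqq\EE[(x-U_k)_+]$ is non-decreasing in $k$. For $k\le l$ and a bounded open interval $J$, define
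\[
\Ar(k,l;J)\coloneqq\int_J(\Pi_l-\Pi_k)\,dx.
\]
This area is non-negative, and additive both in time and in $J$.

\medskip\noindent\textsc{First step: two estimates.}
Let $J=(a,b)$ and $f(y)\coloneqq\int_J(x-y)_+dx$. Then
\[
\Ar(k,k+1;J)=\EE[f(U_{k+1})-f(U_k)-f'(U_k)(U_{k+1}-U_k)].
\]
Since $f''$ is the indicator of $J$, the integrand is non-negative, and it is at least $|J|^2/2$ if the step jumps over $J$. Thus
\begin{equation}\label{eq:jump}
\PP(U_k\wedge U_{k+1}\le a,\ U_k\vee U_{k+1}\ge b)\le2\Ar(k,k+1;J)/|J|^2.
\end{equation}
Next let $H$ be a closed interval, possibly a point, whose open $\eta$-neighbourhood $H^\eta$ lies in $J$. There is a continuously differentiable, piecewise quadratic $f$ with $0\le f\le1$, $f=1$ on $H$, $f=0$ outside $H^\eta$ and $|f''|\le4/\eta^2$. As $\EE[f(U_k)]=\int f''\Pi_k\,dx$, we obtain
\begin{equation}\label{eq:mass}
\max\big\{\PP(U_l\in H)-\PP(U_k\in H^\eta),\ \PP(U_k\in H)-\PP(U_l\in H^\eta)\big\}\le4\Ar(k,l;J)/\eta^2.
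\end{equation}

\medskip\noindent\textsc{Second step: induction on the number of atoms.}
Define
\[
b_0\coloneqq2,\qquad\eta_j\coloneqq\frac1{6(j+1)^2},\qquad b_j\coloneqq\frac{2b_{j-1}}{(1-6\eta_j)^2}+\frac{8j+9}{\eta_j^2}\quad(j\ge1).
\]
We claim that, if each of $U_k,\ldots,U_l$ has at most $j$ atoms in $J$, there are thresholds $x,x'\in J$ with
\begin{equation}\label{eq:cut}
\PP\big(I(U_k>x)\ne I(U_l>x')\big)\le b_j\,\Ar(k,l;J)/|J|^2.
\end{equation}
Call the left-hand side the \emph{cost} of passing from $(k,x)$ to $(l,x')$. Costs satisfy the triangle inequality. For $j=0$, use the midpoint of $J$ at all times and sum \eqref{eq:jump}.

Let $j\ge1$ and $\eta=\eta_j$. The claim is invariant under increasing affine maps, so assume $J=(0,1)$ and omit $J$ from the notation. We divide $\{k,\ldots,l\}$ into epochs $\{k_i,\ldots,k_{i+1}-1\}$. Set $k_0\coloneqq k$. Given $k_i\le l$, let $\mu_i\coloneqq\PP(\eta\le U_{k_i}\le1-\eta)$, and let $k_{i+1}$ be the smallest index in $(k_i,l]$ with
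\begin{equation}\label{eq:epoch}
\Ar(k_i,k_{i+1})\ge\mu_i\eta^2/(4j).
\end{equation}
If there is none, set $k_{i+1}\coloneqq l+1$ and stop. All thresholds will be chosen in $H\coloneqq[2\eta,1-2\eta]$.

Consider one epoch. If $\mu_i=0$, it consists of a single index, and we use the threshold $1/2$ at no cost. Otherwise $U_{k_i}$ has an atom $y\in[\eta,1-\eta]$ of mass at least $\mu_i/j$. Since \eqref{eq:epoch} fails within the epoch, \eqref{eq:mass} applied to $\{y\}$ shows that every variable of the epoch has an atom in $(y-\eta,y+\eta)$. It therefore has at most $j-1$ atoms in each of
\[
J_1\coloneqq(2\eta,y-\eta),\qquad J_2\coloneqq(y+\eta,1-2\eta).
\]
These intervals are disjoint subsets of $H$. One may be empty, but $|J_1|+|J_2|\ge1-6\eta$. We apply the induction hypothesis to the non-empty interval with the smaller ratio of area to squared length. This gives thresholds at the first and last index of the epoch with cost at most
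\begin{equation}\label{eq:within}
b_{j-1}\frac{\Ar(k_i,k_{i+1}-1)}{|J_1|^2+|J_2|^2}\le\frac{2b_{j-1}}{(1-6\eta)^2}\,\Ar(k_i,k_{i+1}-1).
\end{equation}

Now suppose $k_{i+1}\le l$, and consider the step from $k_{i+1}-1$ to $k_{i+1}$ that joins two epochs. Write $\Ar_i\coloneqq\Ar(k_i,k_{i+1})$. The two indicators can differ only if one of the two variables lies in $H$ or the step jumps over $H$. By \eqref{eq:mass}, \eqref{eq:jump} and \eqref{eq:epoch}, the cost is at most
\begin{equation}\label{eq:between}
2\Big(\mu_i+\frac{4\Ar_i}{\eta^2}\Big)+\frac{2\Ar_i}{(1-4\eta)^2}\le\frac{8j+9}{\eta^2}\,\Ar_i.
\end{equation}
Summing \eqref{eq:within} and \eqref{eq:between} over the epochs proves \eqref{eq:cut}.

\medskip\noindent\textsc{Third step: conclusion.}
Since $\prod_{j\ge1}(1-6\eta_j)=1/2$, the recursion gives
\[
2^{-d}b_d\le4\Big(2+\sum_{j\ge1}2^{-j}(8j+9)\eta_j^{-2}\Big)<\infty.
\]
Under the assumptions of the lemma, let $R_0\coloneqq\EE[U_0(1-U_0)]$. Then $\Ar(0,N;(0,1))=(\EE[U_N^2]-\EE[U_0^2])/2=R_0/2$. Applying \eqref{eq:cut} with $J=(1/4,3/4)$ yields $x\in J$ with $\PP(I(U_0>x)\ne U_N)\le2b_dR_0$. On the complementary event, $(U_N-U_0)^2\le3U_0(1-U_0)$. Hence $\EE[(U_N-U_0)^2]\le(2b_d+3)R_0$.
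\end{proof}

To pass to continuous time, take a grid $u=v_0<\cdots<v_N=t$. Let $Q_k$ have entries $\PP(X(v_{k+1})=h\mid X(v_k)=g)$, with identity rows for unoccupied states. Let $1_B$ be the indicator vector of $B$, and let $U_k$ be the entry of $Q_k\cdots Q_{N-1}1_B$ at $X(v_k)$. This sequence satisfies the assumptions of Lemma \ref{lem:onestep}, because absorbing states give the values $0$ or $1$. Also $U_N=O$. It remains to show that $\EE|U_0-U(u)|\to0$ as the mesh tends to zero.

We have $p(u)Q_0\cdots Q_{k-1}=p(v_k)$ and
\[
Q_0\cdots Q_{N-1}-P(u,t)=\sum_kQ_0\cdots Q_{k-1}\,[Q_k-P(v_k,v_{k+1})]\,P(v_{k+1},t).
\]
Therefore
\[
\EE|U_0-U(u)|\le\sum_k\sum_{g,h}\big|\PP(X(v_k)=g,X(v_{k+1})=h)-\PP(\tilde X(v_k)=g,\tilde X(v_{k+1})=h)\big|.
\]
The terms with $g=h$ are bounded by the others, since the row sums agree. For $g\ne h$, compare $I(X(v_k)=g,X(v_{k+1})=h)$ with the number of $g\to h$ transitions in $(v_k,v_{k+1}]$. The sum over $k$ of the absolute differences is bounded by the total number of jumps, which is integrable. It vanishes once the grid separates the jumps, so its expectation tends to zero. The same holds for $\tilde X$, and the expected transition counts of $X$ and $\tilde X$ coincide. Thus $D(u)\le c_*2^dR(u)$, and \eqref{eq:censbound} completes the proof of Theorem \ref{thm:general}. \qed

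\section{Distributional Properties of the Test Statistics}

\subsection{The Aalen-Johansen Estimator and Its Variance Estimator}

Asymptotic normality without the Markov property is due to \citet{G02}. The expansion below has the augmented weighting form of \citet{RR92}; for this view of the Aalen-Johansen estimator see \citet{Mao26}. We include a proof because we also need the limit of \eqref{eq:sigmahat}, and because we allow occupation probabilities that are not bounded away from zero.

\begin{lemma}\label{lem:helly}
Let $V_n$ converge weakly, in the supremum norm on $[0,t]$, to a continuous process. Let $F_n$ have supremum norm $o_P(1)$ and total variation $O_P(1)$. Then $\int_0^tV_n\,dF_n=o_P(1)$. If $V_n$ has paths of finite variation, also $\int_0^tF_n\,dV_n=o_P(1)$.
\end{lemma}

\begin{proof}
Replace $V_n$ by a step function on a fixed grid. The resulting integral is $o_P(1)$. The error is at most the largest oscillation of $V_n$ on a cell times the variation of $F_n$, and this is asymptotically small in probability for a fine grid. The second assertion follows by integration by parts.
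\end{proof}

\begin{lemma}\label{lem:aj}
Let the laws of $X$ and $C$ be admissible, and let $\zeta_i(u)\coloneqq I(C_i>u)/G(u)$. Then
\begin{equation}\label{eq:expansion}
\hat\theta=\frac1n\sum_{i=1}^n\Big(O_i+\int_0^t(O_i-U_i(u))\,d\zeta_i(u)\Big)+o_P(n^{-1/2}).
\end{equation}
The integral has conditional mean zero given $X_i$, and its variance is $\int_0^tD\,d(1/G)$. Moreover $\hat\sigma(s,t)^2\to-\int_s^tdR/G$ in probability. In particular, \eqref{eq:variances} holds.
\end{lemma}

\begin{proof}
\textsc{First step: consistency.}
Let $y_g\coloneqq p_gG$. When a patient makes an observed transition out of $g$ at time $u$, the number $W$ of other patients at risk in $g$ is binomial with parameters $n-1$ and $y_g(u)$. We have $\EE[(1+W)^{-1}]\le1/(ny_g)$ and $\EE[(1+W)^{-2}]\le2/(ny_g)^2$. Since $N_{gh}$ has mean measure $ny_g\alpha_{gh}\,du$, every Borel set $H$ satisfies $\EE\int_Hd\hat A_{gh}\le\int_H\alpha_{gh}\,du$, and
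\begin{equation}\label{eq:small}
\EE\int_0^t\frac{dN_{gh}}{Y_g^2}\le\int_{\{y_g>0\}}\alpha_{gh}\min\Big\{1,\frac2{ny_g}\Big\}\,du\to0.
\end{equation}
Each at-risk indicator is a difference of two increasing integrable processes, so $Y_g/n\to y_g$ uniformly by the Glivenko-Cantelli argument. On $\{y_g\ge\epsilon\}$, the contribution to $\hat A_{gh}(s)$ thus converges to the corresponding part of $A_{gh}(s)$. On the complement its expectation is at most $\int_{\{0<y_g<\epsilon\}}\alpha_{gh}\,du$, which vanishes as $\epsilon\to0$. By monotonicity, $\hat A\to A$ uniformly in probability, with variation $O_P(1)$. Product integration is continuous for uniform convergence under a bound on the variation \citep{GJ90}. Hence $\hat m\to m$ uniformly in probability. The variation of $\hat P(\cdot,s)$ is $O_P(1)$ uniformly in $s$, by the backward equation.

\medskip\noindent\textsc{Second step: the expansion.}
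Given $X_i$, the process $\zeta_i$ is a bounded martingale with $\zeta_i(0)=1$ and $\EE[\zeta_i(u)^2]=1/G(u)$. This yields the stated mean and variance. With unit row vectors $e_g$, define
\[
\bar p(u)\coloneqq\frac1n\sum_i\zeta_i(u)e_{X_i(u)},\qquad V(u)\coloneqq\frac1n\sum_i\int_0^ue_{X_i}\,d\zeta_i.
\]
Since $\bar p_g(u-)=Y_g(u)/(nG(u))$, the product rule gives $d\bar p=\bar p(u-)\,d\hat A+dV$. Combining this with the backward equation for $\hat P$, we obtain the exact identity
\begin{equation}\label{eq:duhamel}
\bar p(s)-\hat p(s)=\int_0^sdV(u)\,\hat P(u,s).
\end{equation}
The martingale $\sqrt nV$ has jumps of order $n^{-1/2}$, and its predictable variation converges to a continuous limit by the law of large numbers. It thus converges weakly to a continuous Gaussian process \citep[Theorem II.5.1]{ABGK}. Set $s=t$ in \eqref{eq:duhamel} and multiply by $1_B$. Lemma \ref{lem:helly} allows us to replace $\hat m$ by $m$, which gives \eqref{eq:expansion}.

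\medskip\noindent\textsc{Third step: the variance estimator.}
Integration by parts in \eqref{eq:duhamel} shows that $\sup|\bar p-\hat p|=O_P(n^{-1/2})$. By Minkowski's inequality and \eqref{eq:small}, replacing $\hat p$ by $\bar p$ in \eqref{eq:sigmahat} changes $\hat\sigma(s,t)$ by $o_P(1)$. The resulting expression is
\[
\sum_{g\ne h}\int_s^t\frac{(\hat m_h-\hat m_g)^2}{G^2}\,\frac{dN_{gh}}n\ \overset{\PP}{\to}\ \sum_{g\ne h}\int_s^t\frac{(m_h-m_g)^2}{G}\,p_g\alpha_{gh}\,du=-\int_s^t\frac{dR}G,
\]
by \eqref{eq:Rint}. For $s=0$, integrate by parts and use $R(0)=\theta(1-\theta)$ and $R(t)=0$.
\end{proof}

\subsection{The Single-Arm Test: Proof of Theorem \ref{thm:single}}\label{app:single}

Under $H_0$ and without censoring, $\int(Y_g/n)\,d\hat A_{g2}=N_{g2}/n$, and therefore
\[
\Psi(s)=\sqrt n\Big(\frac{N_{02}(s)+N_{12}(s)}n-p_2(s)\Big)-\sum_{g=0,1}\int_0^s\sqrt n\Big(\frac{Y_g}n-p_g\Big)\,d\hat A_{g2}.
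\]
By Donsker's theorem and Lemma \ref{lem:helly}, we may replace $\hat A$ by $A$. Thus $\Psi(s)=n^{-1/2}\sum_iM_i(s)+o_P(1)$ with independent copies $M_i$ of the centred variable
\[
M(s)\coloneqq I(X(s)=2)-\sum_{g=0,1}\int_0^sI(X(u)=g)\,dA_{g2}(u).
\]

Fix an integer $J$ and a small $\epsilon>0$. Let $s_1\coloneqq2$, $t_j\coloneqq2j+1$, $b\coloneqq1/(4J)$ and $h\coloneqq\epsilon^{J+1}$. A population of mass one is divided as follows, for $j=1,\ldots,J$.
\begin{itemize}
\item Mass $1/4$ dies without progression during $(0,1)$.
\item Cohort $j$, of mass $\epsilon^j$, progresses during $(1+(j-1)/J,\,1+j/J)$. It dies during $(t_j,t_j+1)$ if $j<J$ and survives if $j=J$.
\item Mass $b$ progresses during $(t_j-1,t_j-h)$ and dies $h$ time units after progression.
\item All other patients stay in state $0$.
\end{itemize}
Each state has occupation probability bounded away from zero at the times at which it can be left. The law is therefore admissible on $[0,t_J]$, and $[\Psi](s)\to p_2(s)$ in probability.

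Let $\epsilon\to0$ with $J$ fixed. On $(t_j-1,t_j)$ we have $p_1=\epsilon^j(1+O(\epsilon))$, so $A_{12}$ increases there by $b\epsilon^{-j}(1+o(1))$. On $(t_j,t_j+1)$, for $j<J$, it increases by $O(\log(1/\epsilon))$. Hence $M(t_j)=-b\epsilon^{-(i\wedge j)}(1+o(1))$ uniformly on cohort $i$. Outside the cohorts $M(t_j)=O(1)$, because $h\,\alpha_{12}=O(\epsilon)$. Also $M(s_1)=O(1)$. Let
\[
V_j\coloneqq\epsilon^{-j/2}\big(I(\text{cohort }j)-\epsilon^j\big).
\]
A cohort $i\ne j$ contributes $O(\epsilon^{|i-j|})$ to the second moment of $\epsilon^{j/2}M(t_j)$. It follows that
\begin{equation}\label{eq:L2}
\epsilon^{j/2}M(t_j)+bV_j\to0\quad\text{in }L^2.
\end{equation}
The covariance matrix of $(V_1,\ldots,V_J)$ tends to the identity, $p_2(s_1)=1/4$ and $p_2(t_j)\to jb+1/4$.

Let $\bar V_j$ be $n^{-1/2}$ times the sum of $V_j$ over the stage-one patients. It is a function of their progression times up to $s_1$. The rule selects $S_2=t_{j^*}$, where $j^*$ maximizes $\bar V_j$. Let $Z_j$ denote the statistic \eqref{eq:Zsingle} at the fixed horizon $t_j$. As first $n\to\infty$ and then $\epsilon\to0$, the central limit theorem and \eqref{eq:L2} give
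\[
\big(\bar V_j,\ \epsilon^{j/2}Z_j\big)_{j\le J}\ \overset{\mathcal D}{\to}\ \bigg(\xi_j,\ -\frac{bw_1\xi_j}{\sqrt{jb}}-\frac{bw_2\xi_j'}{\sqrt{jb+1/4}}\bigg)_{j\le J},
\]
with independent standard normal variables $\xi_j,\xi_j'$. In the limit, $\xi'_{j^*}$ is standard normal and independent of $(\xi_j)$. The selected second coordinate is negative whenever $w_1\max_j\xi_j>w_2|\xi'_{j^*}|$.

Choose $J$ so that this event has probability greater than $1-\delta/2$. For some $\eta>0$, the selected coordinate is then below $-\eta$ with probability greater than $1-\delta/2$. By the portmanteau theorem, all sufficiently small $\epsilon$ satisfy
\[
\liminf_{n\to\infty}\PP\big(Z_{OS,2}<-\eta\epsilon^{-1/2}\big)\ge1-\delta.
\]
It remains to take $\epsilon$ so small that also $\Phi(-\eta\epsilon^{-1/2})\le\delta$. \qed

\subsection{The Randomized Test: Proof of Theorem \ref{thm:rct}}\label{app:rct}

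\textsc{The limiting distribution.}
Let $Z_{2,j}$ be the statistic $Z_2$ under continuation $j$. By Lemma \ref{lem:aj}, the rescaled variance estimators have the same limits under the given laws as under their twins. These limits are positive. For $\hat v^{(1)}(s_1,t_j)$, this holds because bounded rates and $S_{OS}(t_j)<S_{OS}(s_1)$ imply $R(s_1)>0$.

There is no censoring before $s_1$, so the expansion \eqref{eq:expansion} of $Z_1$ contains survival indicators only. Hence $(Z_1,Z_{2,j})$ converges to a centred normal vector $(Z,T_j+E_j)$ with $Z$ standard normal. Here $T_j$ arises from the survival indicators at $s_1$ and $t_j$, and $E_j$ from the integrals with respect to $\zeta_i$. The covariances of survival indicators depend only on $S_{OS}$, so $(Z,T_j)$ has the same law as under the twins. The variable $E_j$ is independent of $(Z,T_j)$, since the integrals are conditionally centred. Its variance is a positive linear combination of the four integrals $\int D^{(x)}\,d(1/G^{(x\kappa)})$. Under the twins, the coefficients are the same and $D$ is replaced by $R$.

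Given $Z=z$, the limit of $Z_{2,j}$ is therefore $\mathcal N(\beta_jz,\tau_j^2)$ under the twins and $\mathcal N(\beta_jz,\bar\tau_j^2)$ under the given laws, with the same $\beta_j$. Both variances are positive, because of the stage-two patients. By Theorem \ref{thm:idm},
\begin{equation}\label{eq:tau}
\bar\tau_j^2\le K_*\tau_j^2.
\end{equation}
Without censoring, $E_j=0$ and $\bar\tau_j=\tau_j$.

Let $j(z)$ be the continuation selected at $z$ and the true cumulative PFS hazards. By \ref{R2}, the selected continuation equals $j(Z_1)$ with probability tending to one. With $\varphi$ the standard normal density, the constant in \ref{R3} is thus the unique solution of
\begin{equation}\label{eq:c2}
\int_{c_0}^{c_1}a(z)\varphi(z)\,dz=\alpha-\alpha_1,\qquad a(z)\coloneqq\Phi\Big(\frac{\beta_{j(z)}z-c_2}{\tau_{j(z)}}\Big).
\end{equation}
The numbers $\beta_j$ and $\tau_j$ are continuous functions of $S_{OS}(s_1)$, $S_{OS}(t_j)$ and the limits of the variance estimators. Inserting the estimates of these quantities and of the PFS hazards into \eqref{eq:c2} gives a critical value that satisfies \ref{R3}, by dominated convergence and strict monotonicity in $c_2$. The limiting rejection probability under the given laws is
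\begin{equation}\label{eq:size}
\alpha_1+\int_{c_0}^{c_1}\Phi\Big(\frac{\tau_{j(z)}}{\bar\tau_{j(z)}}\,\Phi^{-1}(a(z))\Big)\varphi(z)\,dz.
\end{equation}
Without censoring this equals $\alpha$.

\medskip\noindent\textsc{Upper bound.}
Write $\psi\coloneqq\psi_{K_*}$. Its derivative
\[
\psi'(a)=K_*^{-1/2}\exp\big\{\tfrac12(1-K_*^{-1})\Phi^{-1}(a)^2\big\}
\]
is decreasing on $(0,1/2]$. The tangent $h(a)\coloneqq\psi(\bar a)+\psi'(\bar a)(a-\bar a)$ therefore dominates $\psi$ on $(0,1/2]$, and $h(1/2)$ is non-increasing in $\bar a$. Since $\psi(0.025)>0.11$ and $\psi'(0.025)>2$, we have $h(1/2)>1$ for all $\bar a\le0.025$.

By \eqref{eq:tau}, the factor $\Phi(\cdots)$ in \eqref{eq:size} is at most $\psi(a(z))$ where $a(z)\le1/2$. Elsewhere it is at most $1$. In both cases it is at most $h(a(z))$. As $h$ is affine, \eqref{eq:c2} bounds \eqref{eq:size} by $\alpha_1+\pi\psi(\bar a)$. For $c_0=-\infty$ and $\alpha\le0.025$, the tangent at $\alpha$ shows in the same way that this bound is at most $\psi(\alpha)$.

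\medskip\noindent\textsc{Sharpness.}
Use the law from the end of Appendix \ref{app:idm} in both arms, with $s_1=1$ and a single continuation with horizon $5$. In each arm and stage, let $G$ fall from $1$ to $\gamma$ on $(1,2)$ and be constant elsewhere. As $\gamma\to0$, the limiting variance estimates in $Z_2$ diverge, so the variance of $T_1$ tends to zero. The variance of $E_1$ tends to $1$ under the twins and to $D(u)/R(u)$ under the given law, where $u\in(1,2)$. Hence $\beta_1\to0$, $\tau_1\to1$ and $a(z)\to\bar a$. The probability \eqref{eq:size} tends to $\alpha_1+\pi\psi_{D(u)/R(u)}(\bar a)$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
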